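# AN ELEMENTARY PROOF OF THE ASYMPTOTIC EQUIVALENCE OF MINIMUM JENSEN–SHANNON DIVERGENCE AND MAXIMUM LIKELIHOOD ESTIMATES FOR CATEGORICAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Consider i.i.d. data on a finite alphabet and a model containing their distribution. Corander, Remes and Koski proved, under assumptions of full support, that the distribution fitted by minimum Jensen–Shannon divergence is strongly consistent, and that its Jensen–Shannon divergence from the maximum likelihood fit vanishes almost surely. We prove this in a few lines from the inequality $\ln x\le x-1$, the continuity of $x\ln x$ and the strong law of large numbers. The idea is to work with a mixture of the fitted and the empirical distribution. The estimates are assumed to exist, as in the original result, but no support assumption is needed. Separately, we give short proofs of the accompanying decomposition and variation distance bounds, and a finite-sample comparison of the two estimates.

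*Keywords:* Jensen–Shannon divergence, minimum divergence estimation, maximum likelihood, strong consistency, variation distance

*Classification:* 62B10, 62F12, 94A17

## 1. INTRODUCTION

### 1.1. Background: Estimation by minimum Jensen–Shannon divergence

When a model is available only as a simulator, one can fit it by minimizing a discrepancy between its output and the data. For categorical data, Corander, Remes and Koski [3] study the Jensen–Shannon divergence (JSD) in this role. Their main statistical result, [3, Proposition 5.2], concerns a correctly specified model whose members have full support. It states that the minimum JSD fit converges almost surely to the true distribution, and that the JSD between this fit and the one given by the maximum likelihood estimate (MLE) tends to zero.

The proof in [3] has several stages. An escort distribution and the compensation identity give a decomposition of JSD. The decomposition, Pinsker's inequality and a reverse Pinsker inequality give bounds for JSD in terms of the variation distance. These bounds are combined with triangle inequalities and complete convergence of the empirical distribution. Since their constants depend on the smallest category probabilities, random constants must also be controlled.

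The proof below needs none of these stages. By definition, JSD contains a Kullback–Leibler divergence (KL) between the empirical distribution and its mixture with the fit. We keep that term and discard the other. The mixture then converges for the same reason as the maximum likelihood fit, and solving a linear equation recovers the minimum JSD fit.

### 1.2. Earlier work on consistency

Comparing the criterion at the estimate with the criterion at the truth is a classical device, see Wald [14]. Consistency of the multinomial MLE was studied by Rao [11] and Birch [1]. Minimum divergence estimates in discrete models are treated by Vajda [13], for compact parameter spaces and continuous parametrizations, and by Morales, Pardo and Vajda [8]. The sequels [4] and [5] refer to [3] for the equivalence, and [4] treats existence and measurability of the minimum JSD estimate.

The only lemma in our proof is the standard lower bound for KL by the squared Hellinger distance [12, Lemma 2.4], whose one-line proof is included. A related use of mixtures is familiar from the theory of maximum likelihood, where the estimate is averaged with the true density, see Birgé and Massart [2]. Here it is averaged with the empirical distribution.

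Known tools offer other ways to shorten [3], but each needs something that we avoid. The square root of JSD is a metric [6], but this is a nontrivial theorem and concerns equal weights only. The usual quadratic lower bound for JSD is derived from Pinsker's inequality. The general compactness argument for minimum contrast estimates needs subsequences, lower semicontinuity of KL at the boundary of the simplex, and the cases of equality for both divergences. Our contribution is the reduction to the mixture, which dispenses with all of these.

### 1.3. Organization of the paper

Section 2 contains the definitions and the lemma, and Section 3 proves the main result. These two sections form the complete proof. Section 4 recovers the decomposition and the quadratic bounds of [3], with a smaller upper constant. Section 5 compares the two estimates at a fixed sample size.

## 2. CATEGORICAL DISTRIBUTIONS AND TWO DIVERGENCES

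Let $\mathbb P$ be the set of probability distributions on $\mathcal A=\{a_1,\dots,a_k\}$. For $P,Q\in\mathbb P$ we write $p_i=P(a_i)$ and $q_i=Q(a_i)$. Convergence in $\mathbb P$ is coordinatewise or, equivalently, in the variation distance $V(P,Q):=\sum_i|p_i-q_i|$. We set

$$D_{\mathrm{KL}}(P,Q):=\sum_{i:\,p_i>0}p_i\ln\frac{p_i}{q_i},$$

which is $+\infty$ unless $\mathrm{supp}(P)\subseteq\mathrm{supp}(Q)$.

A weight $\pi\in(0,1)$ is fixed throughout. With $M:=\pi P+(1-\pi)Q$, the JSD is

$$D_{\mathrm{JS}}(P,Q):=\pi D_{\mathrm{KL}}(P,M)+(1-\pi)D_{\mathrm{KL}}(Q,M).\tag{1}$$

Let $H(P):=-\sum_ip_i\ln p_i$, where $0\ln0=0$. Expanding the logarithms in (1) gives

$$D_{\mathrm{JS}}(P,Q)=H(M)-\pi H(P)-(1-\pi)H(Q).\tag{2}$$

Hence $D_{\mathrm{JS}}$ is continuous on all of $\mathbb P\times\mathbb P$, and $D_{\mathrm{JS}}(P,P)=0$.

**Lemma 2.1.** For all $P,Q\in\mathbb P$,

$$D_{\mathrm{KL}}(P,Q)\ge\sum_{i=1}^k\left(\sqrt{p_i}-\sqrt{q_i}\right)^2\ge0.\tag{3}$$

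*Proof.* We may suppose that the left hand side is finite. Then $\ln x\le x-1$ gives

$$D_{\mathrm{KL}}(P,Q)=-2\sum_{i:\,p_i>0}p_i\ln\sqrt{\frac{q_i}{p_i}}\ \ge\ 2-2\sum_i\sqrt{p_iq_i}=\sum_i\left(\sqrt{p_i}-\sqrt{q_i}\right)^2.\qquad\square$$

## 3. CONSISTENCY AND ASYMPTOTIC EQUIVALENCE OF THE TWO ESTIMATES

Let $\mathbb M=\{P_\theta\mid\theta\in\Theta\}$ be any subset of $\mathbb P$. Let $X_1,X_2,\dots$ be i.i.d. with distribution $P_{\theta_o}\in\mathbb M$, and let $\widehat P_n$ be the empirical distribution of $X_1,\dots,X_n$. The loglikelihood of $Q\in\mathbb P$ is $-nH(\widehat P_n)-nD_{\mathrm{KL}}(\widehat P_n,Q)$. Thus the MLE and the minimum JSD estimate are

$$\widehat\theta_n\in\arg\min_{\theta\in\Theta}D_{\mathrm{KL}}(\widehat P_n,P_\theta),\qquad \widehat\theta_{n,\mathrm{JS}}\in\arg\min_{\theta\in\Theta}D_{\mathrm{JS}}(\widehat P_n,P_\theta),\tag{4}$$

with ties broken arbitrarily. We abbreviate

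$$R_n:=P_{\widehat\theta_n},\qquad Q_n:=P_{\widehat\theta_{n,\mathrm{JS}}},\qquad M_n:=\pi\widehat P_n+(1-\pi)Q_n.$$

**Proposition 3.1.** Suppose that $P_{\theta_o}\in\mathbb M$ and that, almost surely, the minima in (4) are attained for all large $n$. Then almost surely, as $n\to+\infty$,

$$D_{\mathrm{JS}}\big(P_{\widehat\theta_{n,\mathrm{JS}}},P_{\widehat\theta_n}\big)\to0,\qquad V\big(P_{\theta_o},P_{\widehat\theta_{n,\mathrm{JS}}}\big)\to0,\qquad D_{\mathrm{JS}}\big(P_{\theta_o},P_{\widehat\theta_n}\big)\to0.\tag{5}$$

*Proof.* Almost surely, all observations lie in $\mathrm{supp}(P_{\theta_o})$ and, by the strong law of large numbers, $\widehat P_n\to P_{\theta_o}$. Fix such an outcome for which the estimates eventually exist. By (4), and since the second term of (1) is nonnegative,

$$D_{\mathrm{KL}}(\widehat P_n,R_n)\le D_{\mathrm{KL}}(\widehat P_n,P_{\theta_o})\to0,$$

$$\pi D_{\mathrm{KL}}(\widehat P_n,M_n)\le D_{\mathrm{JS}}(\widehat P_n,Q_n)\le D_{\mathrm{JS}}(\widehat P_n,P_{\theta_o})\to0.$$

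The first limit holds term by term on $\mathrm{supp}(P_{\theta_o})$, and the second by continuity of $D_{\mathrm{JS}}$. By (3), both $R_n$ and $M_n$ have the same limit as $\widehat P_n$, namely $P_{\theta_o}$. Therefore also

$$Q_n=\frac{M_n-\pi\widehat P_n}{1-\pi}\to P_{\theta_o}.$$

Continuity of $D_{\mathrm{JS}}$ and $V$ now gives (5). $\square$

The first two limits in (5) are the conclusions of [3, Proposition 5.2], and the third is that of [3, Lemma 5.1]. Those statements also assume that every $P_\theta$, and eventually every $\widehat P_n$, has full support. We have used neither assumption.

## 4. THE DECOMPOSITION AND THE BOUNDS BY THE VARIATION DISTANCE

The results in this section play no part in Proposition 3.1. We include them because they are the other principal results of [3] and also have short proofs.

### 4.1. The decomposition

Jeffreys' divergence and the reversed JSD are

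$$D_{\mathrm{Je}}(P,Q):=D_{\mathrm{KL}}(P,Q)+D_{\mathrm{KL}}(Q,P),$$

$$D_{\mathrm{RJS}}(P,Q):=\pi D_{\mathrm{KL}}(M,P)+(1-\pi)D_{\mathrm{KL}}(M,Q).$$

The next statement is [3, Proposition 4.1]. The calculation is essentially the one made by Nishiyama [9, Theorem 3.1] for Bregman divergences.

**Proposition 4.1.** If $P,Q\in\mathbb P$ have full support, then

$$D_{\mathrm{JS}}(P,Q)+D_{\mathrm{RJS}}(P,Q)=\pi(1-\pi)D_{\mathrm{Je}}(P,Q).$$

*Proof.* With $m_i=M(a_i)$ we have $p_i-m_i=(1-\pi)(p_i-q_i)$ and $q_i-m_i=-\pi(p_i-q_i)$. Hence the left hand side is

$$\sum_i\left[\pi(p_i-m_i)\ln\frac{p_i}{m_i}+(1-\pi)(q_i-m_i)\ln\frac{q_i}{m_i}\right]=\pi(1-\pi)\sum_i(p_i-q_i)\ln\frac{p_i}{q_i}.\qquad\square$$

### 4.2. Both bounds from one mean value formula

The lower bound below is derived from Pinsker's inequality in [3, Proposition 3.2], and for density matrices in [7]. We obtain both bounds from the error formula for linear interpolation. The function $I$ in the proof is the Györfi–Vajda divergence, and Nishiyama and Sason [10] use closely related integral formulas to prove inequalities for KL.

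Write $P_{\min}:=\min_ip_i$, $Q_{\min}:=\min_iq_i$ and $\mu:=\min\{P_{\min},Q_{\min}\}$.

**Proposition 4.2.** For $P,Q\in\mathbb P$,

$$\frac{\pi(1-\pi)}2\,V(P,Q)^2\le D_{\mathrm{JS}}(P,Q)\le\frac{\pi(1-\pi)}{4\mu}\,V(P,Q)^2,\tag{6}$$

where the upper bound assumes $\mu>0$.

*Proof.* Omit the categories with $p_i=q_i=0$. Put $m_i(t):=tp_i+(1-t)q_i$ and $g(t):=H(tP+(1-t)Q)$. Then $g$ is continuous on $[0,1]$, and for $0<t<1$

$$-g''(t)=I(t):=\sum_i\frac{(p_i-q_i)^2}{m_i(t)}.$$

Let $c:=D_{\mathrm{JS}}(P,Q)/(\pi(1-\pi))$. By (2), the function

$$g(t)-tg(1)-(1-t)g(0)-ct(1-t)$$

vanishes at $0$, $\pi$ and $1$. By Rolle's theorem its second derivative vanishes at some $\xi\in(0,1)$. This says that

$$D_{\mathrm{JS}}(P,Q)=\frac{\pi(1-\pi)}2\,I(\xi).$$

Since $\sum_im_i(\xi)=1$, the Cauchy–Schwarz inequality gives $I(\xi)\ge V(P,Q)^2$. The positive and negative parts of $P-Q$ have equal mass, so $|p_i-q_i|\le V(P,Q)/2$ for every $i$. Together with $m_i(\xi)\ge\mu$, this gives $I(\xi)\le V(P,Q)^2/(2\mu)$. $\square$

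In the upper bounds of [3, Propositions 3.2 and 4.2], the coefficients of $\pi(1-\pi)V(P,Q)^2$ are

$$\frac1{2\min\{\pi P_{\min},(1-\pi)Q_{\min}\}}\qquad\text{and}\qquad\frac12\left(\frac1{P_{\min}}+\frac1{Q_{\min}}-1\right).$$

Each is at least $1/(2\mu)$, so (6) improves both by a factor of at least two.

## 5. A COMPARISON OF THE TWO ESTIMATES FOR FINITE SAMPLES

We return to the setting of Section 3 and put $\delta_n:=D_{\mathrm{KL}}(\widehat P_n,P_{\theta_o})$. The next proposition explains why the mixture $M_n$ behaves like the maximum likelihood fit: its likelihood is at least that of every member of the model.

**Proposition 5.1.** Let $P_{\theta_o}\in\mathbb M$. For every sample for which the minima in (4) are attained,

$$D_{\mathrm{KL}}(\widehat P_n,M_n)\le D_{\mathrm{KL}}(\widehat P_n,R_n)\le\delta_n,\tag{7}$$

and any $S,S'\in\{P_{\theta_o},Q_n,R_n\}$ satisfy

$$V(S,S')^2\le\frac{8\delta_n}{1-\pi}.\tag{8}$$

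Moreover, $E[\delta_n]\le(k-1)/n$.

*Proof.* If $D_{\mathrm{KL}}(P,Q)<+\infty$, then (1) gives the identity [3, Eqn. (15)]

$$\pi D_{\mathrm{KL}}(P,Q)-D_{\mathrm{JS}}(P,Q)=\sum_{i:\,q_i>0}\big(\pi p_i+(1-\pi)q_i\big)\ln\frac{m_i}{q_i}=D_{\mathrm{KL}}(M,Q).$$

Hence $D_{\mathrm{JS}}\le\pi D_{\mathrm{KL}}$ on $\mathbb P\times\mathbb P$, as noted for $\pi=1/2$ in [5, Lemma 8]. Combining this with (1) and (4), we get

$$\pi D_{\mathrm{KL}}(\widehat P_n,M_n)\le D_{\mathrm{JS}}(\widehat P_n,Q_n)\le D_{\mathrm{JS}}(\widehat P_n,R_n)\le\pi D_{\mathrm{KL}}(\widehat P_n,R_n)\le\pi\delta_n,$$

which proves (7).

We also have $D_{\mathrm{JS}}(\widehat P_n,P_{\theta_o})\le\pi\delta_n$. The lower bound in (6) therefore yields $V(\widehat P_n,S)^2\le2\delta_n/(1-\pi)$ for each of the three choices of $S$. The triangle inequality gives (8).

Finally, let $\widehat p_i$ and $p_i$ be the category probabilities of $\widehat P_n$ and $P_{\theta_o}$. By $\ln x\le x-1$ and the binomial variance,

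$$E[\delta_n]\le\sum_{i:\,p_i>0}\frac{E[\widehat p_i^{\,2}]}{p_i}-1=\sum_{i:\,p_i>0}\frac{1-p_i}n\le\frac{k-1}n.\qquad\square$$

## 6. DISCUSSION

The asymptotic equivalence in [3] does not depend on any comparison of JSD with the variation distance. One such comparison, the lower bound in (6), is useful when a rate is wanted. It leads to (8), whose constant depends on neither the model nor the true distribution.

As in [3], equivalence means here that the divergence between the two fitted distributions vanishes. Convergence of the parameter estimates follows under Birch's identifiability condition [1], which requires that $P_\theta\to P_{\theta_o}$ imply $\theta\to\theta_o$. Agreement of the estimates up to $o_P(n^{-1/2})$ is a finer property, studied under smoothness assumptions in [8], and is not claimed here. Our statements, like [3, Proposition 5.2], concern the exact criteria in (4) and do not cover the additional error of approximating $P_\theta$ by simulation.
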